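# Noisy Cascading Bandits with Limited Memory: The Price of Having No Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaluguri and Karamchandani showed that, in cascading bandits with noisy observations, false positives rule out finding the best shortlist of $K$ out of $L$ arms by sorting a per-arm score. We determine what this costs a learner that has $M$ bits of memory and reads the arms in $P$ passes. Fix $K$ and $P$, assume rejection probabilities are bounded away from zero, and write $\theta_q=2^q/(2^{q+1}-1)$. When a score exists, polylogarithmic memory gives regret exponent $\theta_P$ in the horizon $T$, as in ordinary streaming bandits. When none exists and $M^P\ll L\le T^{o(1)}$, the optimal exponent is $\theta_{\lfloor P/K\rfloor}$. Each improvement therefore takes exactly $K$ passes, and fewer than $K$ passes leave regret $T^{1-o(1)}$. For $K\ge2\cdot3^{P-1}$, we also find the minimax regret, up to logarithmic factors, for memory ranging from polylogarithmic to linear in $L$. With one pass it is $L^{1/3}T^{2/3}+T/M^2$. All lower bounds hold with or without position costs.

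## I. Introduction

In a cascading bandit (Kveton et al., 2015), the learner offers an ordered list, and feedback stops at the first accepted item. Kaluguri and Karamchandani (2026), following Prakash et al. (2025), study a version in which acceptance is only a noisy signal of success. Their main example is a cascade of language models screened by imperfect judges.

Their analysis separates two regimes. If there are no false positives (*Case 1*), or if all arms share one noise channel, sorting by a per-arm score gives the optimal shortlist. In general (*Case 2*) no such score exists, and they use an optimistic dynamic program, DP-UCB. Both regimes admit logarithmic instance-dependent regret, and they ask for more scalable algorithms for the second.

We ask whether any algorithm for Case 2 can be as light as sorting. A score lets a learner scan a large pool while keeping only the current leaders. We therefore use the streaming model of Liau et al. (2018) and Agarwal et al. (2022), where arms arrive one at a time and only stored arms can be played.

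For ordinary bandits this model is well understood. With $P$ passes the minimax regret is $\widetilde\Theta(L^{1-\theta_P}T^{\theta_P})$, where

$$\theta_q=\frac{2^q}{2^{q+1}-1},\qquad\text{so that}\quad \theta_0=1,\ \ \theta_1=\tfrac23,\ \ \theta_2=\tfrac47 .$$

Storing a small constant fraction of the arms is essentially no better than storing two (Agarwal et al., 2022; Li et al., 2023; He et al., 2024). Huang et al. (2026) count memory in bits, as we do, but limit batches rather than passes. We know of no earlier streaming bounds for noisy cascades. In Case 2, both the known exponent and its insensitivity to memory turn out to fail.

Our proofs borrow several ideas. The lower bounds use pointer chasing (Nisan and Wigderson, 1993; Guha and McGregor, 2009) and the hidden, slightly better arms of Agarwal et al. (2022). Hiding information in convex chains of lines is familiar from streaming linear programming (Chan and Chen, 2007; Assadi et al., 2019). Our erasure of intermediate pointers follows reversible computation (Bennett, 1989). The algorithms combine color-coding (Alon et al., 1995), the accuracy schedules of Agarwal et al. (2022) and Li et al. (2023), and the convex approximation of Dudley (1974) and Chan (2006).

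### A. Our Contributions

**Oracle limits.** We strengthen the non-existence of one score to the failure of $K-1$ adaptive rounds of scoring, even with exactly known parameters (Theorem 1).

**Algorithm design.** We give one elimination scheme with three retention rules. The rules exploit a score, additional passes, or additional memory (Theorem 2).

**Theoretical guarantees.** We prove matching lower bounds in two regimes (Theorems 3 and 4). The second is governed by

$$\Psi=\sqrt{LT}\,\max_{0\le j\le P}\left(\frac{\sqrt{T/L}}{M^{2j}}\right)^{1/(2^{P-j+1}-1)}.\tag{1}$$

*Table I. Worst-case regret with $P$ passes and $M\ge C\log^C T$ bits.*

| Regime | Conditions | Regret |
|---|---|---|
| Case 1 or shared channel | any fixed $K$ | $\widetilde O(L^{1-\theta_P}T^{\theta_P})$ |
| Case 2 | $CM^P\le L\le T^{o(1)}$ | $T^{\theta_{\lfloor P/K\rfloor}+o(1)}$ |
| Case 2 | $K\ge2\cdot3^{P-1}$ and $L\ge CM$ | $\widetilde\Theta(\Psi)$ |

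## II. Problem Formulation

Arm $a\in[L]$ has a hidden state $X_a\sim\mathrm{Bernoulli}(\mu_a)$ and a signal $Y_a$, with false-positive rate $\epsilon_{0,a}$ and false-negative rate $\epsilon_{1,a}$. Draws are independent across arms and rounds. A shortlist $\pi$ of $K$ distinct arms is examined until the first signal equal to $1$. If this happens at position $k$, that arm's state $X$ is revealed and the reward is $\lambda_kX$, where $\lambda_k=1-k\tau$. Otherwise the reward is zero.

Put $r_a=\mathbb P(X_a=Y_a=1)$ and $g_a=\mathbb P(Y_a=0)$. Observing $a$ gives one of three outcomes, with probabilities $r_a$, $g_a$ and $1-r_a-g_a$. Every such distribution with $r_a<1$ arises from $\mu_a=r_a$, $\epsilon_{1,a}=0$ and $\epsilon_{0,a}=(1-r_a-g_a)/(1-r_a)$. The expected reward is

$$R(\pi)=\sum_{k=1}^K\lambda_kr_{\pi(k)}\prod_{l<k}g_{\pi(l)}.$$

The *gap* of $\pi$ is $R(\pi^\star)-R(\pi)$, where $\pi^\star$ is optimal. The regret $\mathcal R(T)$ is the sum of the gaps played in $T$ rounds.

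Write $Q_k(a,z)=\lambda_kr_a+g_az$. For any numbers $V_1,\dots,V_K$ and $V_{K+1}=0$, telescoping gives

$$V_1-R(\pi)=\sum_{k=1}^K\big[V_k-Q_k(\pi(k),V_{k+1})\big]\prod_{l<k}g_{\pi(l)}.\tag{2}$$

A **$(P,M)$-learner** reads the arms in $P$ passes. As in the streaming papers cited above, the order is adversarial and may differ between passes. At any time the learner may request the next arm or play a round with stored arms. A dropped arm is unavailable until it arrives again, and play continues after the last pass.

The learner's whole memory is $M$ bits, including $\lceil\log_2L\rceil$ bits for each stored arm. It knows $L,K,\tau,T$, the round number and its place in the stream. It may randomize, and its computation is unrestricted.

Throughout, $K\ge2$, $P\ge1$, $\tau\in[0,1/K)$ and $\gamma\in(0,1/4]$ are fixed. We assume $K\le L\le T$, $M\ge\log_2(T+1)$, and $g_a\ge\gamma$ for every arm. Positive constants $c,C$ and implied constants depend only on $K,P,\tau,\gamma$. A tilde hides a constant power of $\log T$.

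## III. Oracle Shortlist Policy under Limited Memory

With a score and known parameters, one pass that keeps the top $K$ arms finds $\pi^\star$. Without a score this fails for every procedure.

**Theorem 1 (Limits of the Oracle).** *Suppose a $(P,M)$-learner is shown the exact parameters of every arm it stores. In each case below there is a random instance on which, with probability at least $9/10$, every shortlist whose arms are ever stored together has gap at least $\delta$.*

- *(a) $P<K$, $L\ge CM^P$ and $\delta=cM^{-(P+1)(P+2)}$.*
- *(b) $K\ge2\cdot3^{P-1}$, $L\ge CM$ and $\delta=cM^{-2P}$.*

*Proof sketch.* The best arm at a position depends on the value of the positions behind it. That value can encode a pointer to an arm, whose parameters encode the next pointer. A pass reveals only one pointer. The full proof is in Appendix F.

**Remark 1 (Adaptive scores).** Consider $P$ rounds of retrieval. Each round chooses arbitrary scores, based on the arms retrieved so far, and retrieves the top arms under them. If $m$ arms are retrieved in total, this is a learner with $M=O(m\log L)$. To retrieve all of $\pi^\star$ in $P<K$ rounds, it needs $m=\Omega(L^{1/P}/\log L)$. If $K\ge2\cdot3^{P-1}$, it needs $m=\Omega(L/\log L)$.

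## IV. Online Schemes and Regret Bounds

**Theorem 2 (Regret Upper Bounds).** *If $M\ge C\log^CT$, there are $(P,M)$-learners with the following expected regret.*

- *(a) $\widetilde O(L^{1-\theta_P}T^{\theta_P})$ in Case 1, and for a shared channel with $\epsilon_0+\epsilon_1<1$.*
- *(b) $\widetilde O(L^{1-\theta_q}T^{\theta_q})$ under arbitrary noise, where $q=\lfloor P/K\rfloor$.*
- *(c) $\widetilde O(\Psi)$ under arbitrary noise.*

*Proof sketch.* The learner tests each arriving arm inside a nearly optimal list. Improving the accuracy from $\alpha$ to $\alpha'$ then costs regret $\widetilde O(L\alpha/\alpha'^2)$. With a score, one pass completes this improvement. Without one, the learner either treats one position per pass, or treats all positions at once using $O(\sqrt{\alpha/\alpha'})$ scores. Appendix A has the full proof.

## V. Lower Bounds

**Theorem 3 (Each Improvement Takes $K$ Passes).** *Let $L\ge CM^P$ and $q=\lfloor P/K\rfloor$. Every $(P,M)$-learner has an instance on which*
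$$\mathbb E[\mathcal R(T)]\ge c\,T^{\theta_q}M^{-(P+1)(P+2)}.$$

*Proof sketch.* We superimpose $q+1$ pointer chains at decreasing scales. Until one chain is resolved, exploration is too costly to detect the start of the next. Each complete chain takes $K$ passes. Appendices B–D have the full proof.

**Theorem 4 (Memory–Regret Trade-off).** *Let $K\ge2\cdot3^{P-1}$ and $L\ge CM$. Every $(P,M)$-learner has an instance on which $\mathbb E[\mathcal R(T)]\ge c\Psi$.*

*Proof sketch.* Earlier pointers ordinarily remain in the continuation value, which multiplies the number of arms needed at each step. We use extra positions to erase them exactly. Each pointer then needs $O(M)$ arms and shrinks the gap by only $O(M^2)$. Term $j$ of (1) comes from $j$ pointers followed by $P-j$ hidden arms. Appendices B, C and E have the full proof.

**Remark 2.** For $P=1$, we have $\Psi\asymp L^{1/3}T^{2/3}+T/M^2$, and this rate is tight for every $K\ge2$. For $P=2$,
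$$\Psi\asymp L^{3/7}T^{4/7}+L^{1/3}(T/M)^{2/3}+T/M^4.$$
In general, comparing the terms $j=0$ and $j=1$ shows that $\Psi$ falls to the score-based rate only when $M\gtrsim(T/L)^{\theta_P/4}$.

## VI. Conclusion

The absence of a score has a cost that no algorithm avoids. With little memory it multiplies the number of passes by $K$, and on long lists it makes regret depend polynomially on memory.

Our constants can be exponential in $K$ or larger, and the upper bounds use $g_a\ge\gamma$. We have not determined the trade-off for polynomial memory when $K<2\cdot3^{P-1}$, or the exponent when the arrival order is the same in every pass.

# APPENDIX

## A. Proof of Theorem 2

### Threads

Any $K$ distinct binary strings are distinguished by at most $K-1$ coordinates: repeatedly add a coordinate that splits a class not yet separated. A *thread* specifies at most $K-1$ coordinates of the arm identifier and $K$ distinct patterns on them. Let $\mathcal A_k$ be the arms matching pattern $k$, and omit threads with an empty class. There are $\widetilde O(1)$ threads. At least one is *good*, meaning that $\pi^\star(k)\in\mathcal A_k$ for all $k$.

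Within a thread, set $V_{K+1}=0$ and
$$V_k=\max_{a\in\mathcal A_k}Q_k(a,V_{k+1})\in[0,\lambda_k],\qquad d(a)=V_k-Q_k(a,V_{k+1})\quad(a\in\mathcal A_k).$$
The classes are disjoint, so $V_1\le R(\pi^\star)$, with equality in a good thread. By (2), a list with $\pi(k)\in\mathcal A_k$ has gap at most
$$R(\pi^\star)-V_1+\sum_kd(\pi(k)).\tag{3}$$

The learner keeps a set of live threads. Each has estimates $\hat V_k\in[0,1]$, with $\hat V_{K+1}=0$, and a stored list $\hat\pi$ with $\hat\pi(k)\in\mathcal A_k$. The state is *$\alpha$-accurate* if a good thread is live and every live thread satisfies
$$|\hat V_k-V_k|\le\alpha,\qquad d(\hat\pi(k))\le\alpha,\qquad R(\pi^\star)-V_1\le\alpha.$$
Initially all threads are live, $\hat V_k=0$ and no lists are stored. We count this state as $1$-accurate.

### One refinement

**Lemma 1.** *Let $1/T\le\alpha'\le\min\{\alpha,1\}$. An $\alpha$-accurate state can be made $C\alpha'$-accurate, with failure probability $O(1/T)$ and expected regret $\widetilde O(L\alpha/\alpha'^2)$, using any of the following resources:*

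- *(a) one pass and $\widetilde O(1)$ bits, in the regimes of Theorem 2(a);*
- *(b) $K$ passes and $\widetilde O(1)$ bits;*
- *(c) one pass and $\widetilde O(\sqrt{\alpha/\alpha'})$ bits.*

*The regret bound also holds if the horizon interrupts the refinement.*

*Proof.* **Screening.** Treat an arriving arm $a$ separately in each live thread in which it belongs to some $\mathcal A_k$. For $\xi=1,\frac12,\frac14,\dots$, ending with the first $\xi\le\alpha'$, do the following.

1. Play $\hat\pi$ with $a$ substituted at position $k$, until there are $\lceil\xi^{-2}\log T\rceil$ fresh observations of $a$.
2. Compute the frequencies $\hat r_a,\hat g_a$, and let $\hat Q_k(a,z)=\lambda_k\hat r_a+\hat g_az$.
3. Reject $a$ if $\hat V_k-\hat Q_k(a,\hat V_{k+1})>2\alpha+2\xi$.

An arm that is never rejected is *accepted*. In the initial state, put $a$ first and fill the list arbitrarily. For this purpose the first $K$ arms of the stream are stored permanently, and are screened once all $K$ have arrived.

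At most $T$ batches of observations are started. By Hoeffding's inequality, all frequencies are within their respective $\xi$ of the truth, except with probability $4/T$. Failure adds $O(1)$ to the expected regret, so we analyze the run before any failure.

The statistic in step 3 is within $2\alpha+2\xi$ of $d(a)$. Hence arms with $d(a)=0$ are accepted, and an arm tested at level $\xi$ has $d(a)\le4\alpha+8\xi$. By (3), each round at that level has gap $O(\alpha+\xi)$. An observation takes at most $\gamma^{-K}$ rounds in expectation. Summing $O((\alpha+\xi)\xi^{-2}\log T)$ over levels, arms and threads gives the regret bound.

**Updating.** Suppose we retain, for every $k$, a set $S_k\subseteq\mathcal A_k$ of accepted arms that contains one with $d(a)=O(\alpha')$. Set $\hat V'_{K+1}=0$ and
$$\hat V'_k=\max_{a\in S_k}\hat Q_k(a,\hat V'_{k+1}),$$
and let the new list consist of the maximizers. If $|\hat V'_{k+1}-V_{k+1}|=O(\alpha')$, then every accepted $a\in\mathcal A_k$ satisfies
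$$\hat Q_k(a,\hat V'_{k+1})=V_k-d(a)+O(\alpha').\tag{4}$$
Backward induction bounds all new estimation errors, and the values of $d$ on the new list, by $C'\alpha'$. Delete the threads whose $\hat V'_1$ is more than $2C'\alpha'$ below the largest. Good live threads survive, and every survivor has $R(\pi^\star)-V_1\le4C'\alpha'$.

**Retention.** It remains to construct the sets $S_k$.

(a) In these regimes $g_a=g_0-\chi r_a$, with common $g_0$ and $\chi\in[0,1]$. Thus $Q_k(a,V_{k+1})$ is affine in $r_a$, with coefficient $\lambda_k-\chi V_{k+1}\in[0,1]$. Keep the accepted arm with the largest $\hat r_a$. It has $d(a)\le2\alpha'$.

(b) Treat positions $K,K-1,\dots,1$ in successive passes. When position $k$ is treated, $\hat V'_{k+1}$ is already known. Keep the accepted arm maximizing $\hat Q_k(a,\hat V'_{k+1})$. By (4), it has $d(a)=O(\alpha')$.

(c) Let $m=\lceil\sqrt{\alpha/\alpha'}\rceil$. For each multiple $\zeta$ of $1/m$ in $[-1,2]$, keep the accepted arm maximizing the score
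$$\hat Q_k(a,\hat V_{k+1}+\alpha\zeta)-\alpha\hat g_a^2/2.$$
Write $V_{k+1}=\hat V_{k+1}+\alpha u$, where $|u|\le1$. Up to a term independent of $a$, this score equals
$$\hat Q_k(a,V_{k+1})-\tfrac\alpha2(\hat g_a+u-\zeta)^2.$$
Take $a^*$ with $d(a^*)=0$, and take $\zeta$ within $1/m$ of $\hat g_{a^*}+u$. The arm kept for this $\zeta$ has $\hat Q_k(a,V_{k+1})\ge\hat Q_k(a^*,V_{k+1})-\alpha'/2$. Therefore $d(a)\le5\alpha'$.

All estimates can be recomputed from integer counts attached to stored arms. Each retained arm thus costs $O(\log T)$ bits per thread, which gives the memory bounds. ∎

### Accuracy schedules

Apply Lemma 1 with successive targets $1=\alpha_0\ge\alpha_1\ge\dots\ge\alpha_q$, and then play any live thread's list. The expected regret is
$$\widetilde O\Big(L\sum_{t=1}^q\frac{\alpha_{t-1}}{\alpha_t^2}+T\alpha_q\Big).\tag{5}$$

For parts (a) and (b), take $q=P$ and $q=\lfloor P/K\rfloor$ respectively, with $\alpha_t=(L/T)^{\theta_q(1-2^{-t})}$. Every term in (5) equals $L^{1-\theta_q}T^{\theta_q}$. If $q=0$, the claim is the trivial bound $T$.

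For part (c), put $\Lambda=\Psi/\sqrt{LT}\in[1,\sqrt{T/L}]$ and
$$\beta_t=\sqrt{L/T}\,\Lambda^{2^{P-t+1}-1}.$$
This sequence is nonincreasing, and (1) gives
$$\beta_t\ge M^{-2t},\qquad \beta_t^2=(L/\Psi)\,\beta_{t-1},\qquad T\beta_P=\Psi.\tag{6}$$
The first relation is an equality when $t$ attains the maximum in (1). Choose
$$\alpha_t=\max\Big\{\alpha_{t-1}/M^2,\ \sqrt{(L/\Psi)\,\alpha_{t-1}}\Big\}.$$
These targets are nonincreasing and at least $L/\Psi\ge1/T$. Once the second term attains the maximum, it does so at all later steps. Before then, $\alpha_t=M^{-2t}\le\beta_t$. Afterwards, $\alpha_t\le\beta_t$ follows by induction from (6). Hence (5), with $q=P$, is $\widetilde O(\Psi)$.

This uses $\widetilde O(M)$ bits. Running it with $M$ divided by a suitable polylogarithmic factor meets the budget, and increases (1) by at most a polylogarithmic factor. ∎

## B. Embedding Programs in Cascades

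A *program* consists of layers $0,\dots,K-1$. Each layer is a nonempty finite family of lines $\ell(v)=\sigma v+b$. The program is evaluated by
$$v_0=0,\qquad v_{i+1}=\max_{\ell\in\text{layer }i}\ell(v_i).$$
The *loss* of a line $\ell$ in layer $i$ is $v_{i+1}-\ell(v_i)$. The program is *$\eta$-small* if every line has $|\sigma-1|\le\eta$ and $|b|\le\eta$.

**Lemma 2.** *There are constants $\eta\in(0,\frac12]$ and $c_0>0$, and a map from (layer index, line) to arms, with the following properties. Form an instance from the lines of an $\eta$-small program and any number of dummy arms with $(r,g)=(0,\frac12)$.*

1. *For $0<\delta\le1$, a shortlist containing no arm of layer $i$ with loss below $\delta$ has gap at least $c_0\delta$.*
2. *Every non-dummy arm has $g\ge\frac14$, and its three outcome probabilities are at least $\frac1{16}$. Changing its intercept by $w$ changes $r$ by $O(|w|)$ and leaves $g$ unchanged.*

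*Proof.* Let $F(z)=\frac14+\frac z2+\frac{z^2}8$. Starting from $\bar V_{K+1}=0$, define
$$z_k=\bar V_{k+1}/\lambda_k,\qquad \bar V_k=\lambda_kF(z_k).$$
The function $F$ is increasing and maps $[0,1]$ into $(0,1)$. For $k<K$, the ratio $\lambda_{k+1}/\lambda_k$ lies in $(0,1]$ and is nonincreasing in $k$. Induction therefore gives $0=z_K<z_{K-1}<\dots<z_1<1$.

Let base arm $k$ be the tangent to $F$ at $z_k$, namely $\bar r_k=\frac14-\frac{z_k^2}8$ and $\bar g_k=\frac12+\frac{z_k}4$. Its outcome probabilities are at least $\frac18$, and
$$\bar V_k-\lambda_k\bar r_l-\bar g_l\bar V_{k+1}=\lambda_k(z_k-z_l)^2/8.\tag{7}$$
For a dummy arm in place of base arm $l$, the left side is at least $\lambda_k/4$.

Put $\omega_k=\prod_{l<k}\bar g_l$. Map a line $\sigma v+b$ of layer $i$, with $k=K-i$, to the arm defined by
$$g=\sigma\bar g_k,\qquad \lambda_kr+g\bar V_{k+1}=\bar V_k+b/\omega_k.$$
This arm is within $O(\eta)$ of base arm $k$, which proves property 2 for small $\eta$.

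Set $V_k=\bar V_k+v_{i+1}/\omega_k=\bar V_k+O(\eta)$ and $V_{K+1}=0$. For an arm $a$ of layer $i$, the quantity $V_k-Q_k(a,V_{k+1})$ equals its loss divided by $\omega_k$. For every other arm, (7) shows that it is at least a positive constant when $\eta$ is small.

All terms in (2) are therefore nonnegative, and they vanish on a list of zero-loss arms. Hence $V_1=R(\pi^\star)$. Term $k$ of (2) gives property 1, since its product is at least $4^{-K}$. ∎

In both constructions below, each layer has exactly one line of zero loss, so $\pi^\star$ is unique.

## C. A Lower Bound for Relays

**Definition 1 (Relay).** A *relay* is a random $\eta$-small program with at most $L$ lines, whose layers are partitioned into fixed groups. Each step $t=0,\dots,P$ has a group $G_t$, a size $n_t\le L$, and a key $x_t\in[n_t]$. Consecutive steps have different groups, and $n_0=x_0=1$. Each step $t\ge1$ has one of two types.

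- In a *pointer step*, $x_t=f_{t-1}(x_{t-1})$, where $f_{t-1}:[n_{t-1}]\to[n_t]$ is a uniformly random table belonging to $G_{t-1}$.
- In a *bonus step*, $x_t$ is uniform, and a bonus $w_t>0$ is specified.

All tables and bonus keys are independent. Lines in $G_t$ may carry a fixed *$t$-label* in $[n_t]$. A line is *$t$-correct* if its $t$-label is $x_t$. We require two conditions.

**(R1)** Slopes are fixed. A line's intercept is a fixed function of the table entries $f_t(y)$ at its own $t$-labels $y$, plus $w_t$ for every bonus step at which it is $t$-correct. Removing bonuses leaves the program $\eta$-small.

**(R2)** There are numbers $1\ge\delta_0\ge\dots\ge\delta_P>0$ such that, in some layer of $G_t$, every line that is not $t$-correct has loss at least $\delta_t$.

We embed a relay by Lemma 2 and add a group of dummy arms to reach $L$ arms. A shortlist without a $t$-correct arm then has gap at least $c_0\delta_t$.

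**Lemma 3.** *There are constants $c_1,C_1>0$ with the following property. Suppose $n_t\ge C_1M$ for all $t\ge1$, and $B>0$ satisfies*
$$B\le c_1T\delta_P,\qquad Bw_t^2\le c_1n_t\delta_{t-1}\quad\text{for every bonus step }t.\tag{8}$$
*Then every $(P,M)$-learner has expected regret at least $B/2$ on some realization of the relay.*

*Proof.* In pass $t$, present the groups one after another in a fixed order, with $G_{t-1}$ last. *Checkpoint $t$* is the moment just before that last group starts, and checkpoint $0$ is the beginning. *Phase $t$* runs from checkpoint $t$ to the next checkpoint, or to the end if $t=P$. If the horizon expires early, let the learner read the remaining stream without playing.

No arm of $G_t$ arrives during phase $t$. Let $E$ be the event that, for some $t\ge1$, a $t$-correct arm is stored at checkpoint $t$. Until $E$ occurs, every shortlist available in phase $t$ has gap at least $c_0\delta_t$.

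Let $\mathbb P$ be the true law of the experiment. Let $\mathbb Q$ be the law under which each bonus $w_t$ affects the feedback only after checkpoint $t$. Gaps are always measured in the true instance.

**Step 1: $\mathbb Q(E)\le1/10$.** Build a transcript under $\mathbb Q$. At every boundary between groups, record the memory, the round number, and the table entries in (R1) of all stored arms. After the record at checkpoint $t$, append $x_t$. There are $O(1)$ records, and at most $M/\lceil\log_2L\rceil$ arms are stored at a time. The transcript therefore has $O(M)$ bits.

Each record can be generated from the earlier transcript, fresh randomness, and the tables of the group just read. Indeed, these determine the feedback law of every arm available during that segment. Say that this group *owns* the record. A pointer key $x_t$ is likewise owned by $G_{t-1}$. A bonus key is independent of the tables and the earlier transcript, and has no owner.

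Given the tables, the probability of any transcript prefix is thus a product of one factor per group. By Bayes' rule, the tables of different groups are independent given the prefix. Moreover, the conditional law of a group's tables changes only when an item owned by that group is added.

Let $\Pi_t$ be the transcript just before $x_t$ is appended. Let $e_t$ be the expected total variation distance between the law of $x_t$ given $\Pi_t$ and the uniform law. Then $e_t=0$ at bonus steps. Also $e_1=0$, because $G_0$ has not been read by checkpoint $1$.

Suppose that $t\ge1$ and $t+1$ is a pointer step. Let $\varphi(\Pi_t,y)\in[0,1]$ be the distance from uniform of $f_t(y)$ given $\Pi_t$. The group $G_t$ owns nothing added between $\Pi_t$ and $\Pi_{t+1}$, so $e_{t+1}=\mathbb E\,\varphi(\Pi_t,x_t)$. Replacing $x_t$ by a uniform index and applying the inequalities of Pinsker and Jensen gives
$$e_{t+1}\le e_t+\sqrt{\frac1{2n_t}\sum_{y}I(f_t(y);\Pi_t)}\le e_t+O\big(\sqrt{M/n_t}\big).$$
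The last inequality holds because the entries of $f_t$ are independent, so the sum is at most the entropy of $\Pi_t$.

The arms stored at checkpoint $t$ are determined by $\Pi_t$ and have at most $M$ different $t$-labels. Hence $\mathbb Q(E)\le\sum_{t=1}^P(e_t+M/n_t)$, which is at most $1/10$ for large $C_1$.

**Step 2: change of measure.** Halt the run when $E$ occurs, or when the learner chooses a shortlist that brings its total gap to at least $B$. In the second case, halt before that round's feedback.

The halted run completes at most $B/(c_0\delta_P)$ rounds. This is less than $T$ if $c_1<c_0$, so one of the two halting conditions must occur. Under $\mathbb Q$, the second has probability at least $9/10$. Similarly, the halted run completes at most $N_t=B/(c_0\delta_{t-1})$ rounds before checkpoint $t$.

For a bonus step $t$, count the observations of $t$-correct arms that occur both before checkpoint $t$ and within the first $N_t$ rounds of the unhalted run. Under $\mathbb Q$, that part of the run is independent of $x_t$. The expected count is therefore at most $KN_t/n_t$.

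By property 2 of Lemma 2, an observation whose missing bonuses are indexed by $J$ contributes $O(\sum_{t\in J}w_t^2)$ to the KL divergence. For the joint law of the instance and the halted run, the chain rule and (8) give
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le C\sum_{t\text{ bonus}}\frac{w_t^2KN_t}{n_t}=O(c_1).$$
For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/10$. Under $\mathbb P$, the regret is then at least $B$ with probability at least $4/5$. Averaging over the instance proves the lemma. ∎

## D. Proof of Theorem 3

Take $n=\lceil C_2M\rceil$ for a large constant $C_2\ge C_1$, and let $n_t=n$ for $t\ge1$. Put
$$\rho=n^{-(P+2)},\qquad Z=T^{\theta_q},\qquad w_t=\rho^tZ^{-(1-2^{-\lfloor t/K\rfloor})},\qquad \delta_t=\rho w_t\qquad(0\le t\le P).$$
Thus $w_0=1$ and $w_{t+1}\le\rho w_t$.

Each layer is a group, and $G_t$ is layer $t\bmod K$. Step $t\ge1$ is a bonus step if $K$ divides $t$, and a pointer step otherwise. For $0\le i<K$, let $J_i=\{t\in[P]:t\equiv i\pmod K\}$. Put $J_K=\emptyset$ and $D_i=J_1\cup\dots\cup J_i$.

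### Construction

Layer $0$ has one line for each $y\in[n]^{J_0}$, with the convention $y_0=1$:
$$v+\sum_{t\in J_0}w_t\mathbf 1\{y_t=x_t\}+\sum_{t\in J_1}w_tf_{t-1}(y_{t-1}).$$

The later layers use fixed encodings $\phi_i:[n]^{D_i}\to\mathbb R$, starting with
$$\phi_1(y)=\sum_{t\in J_0}w_t+\sum_{t\in J_1}w_ty_t.$$
Given $\phi_i$, let $U_i$ be the set of midpoints between its consecutive values, and define
$$h_i(v)=v+\eta n^{-P}\sum_{u\in U_i}(v-u)^+,\qquad \phi_{i+1}(y)=h_i\big(\phi_i(y|_{D_i})\big)+\sum_{t\in J_{i+1}}w_ty_t.$$
The function $h_i$ is convex, with slopes in $[1,1+\eta]$. Let $\ell_{i,y}$ be its tangent at $\phi_i(y)$. Layer $i\ge1$ has one line for each $y\in[n]^{D_i}$:
$$\ell_{i,y}(v)+\sum_{t\in J_{i+1}}w_tf_{t-1}(y_{t-1}).$$

A line of $G_t$ indexed by $y$ has $t$-label $y_t$. There are at most $Kn^P\le L$ lines. All encodings and intercepts are $O(n\rho)$, so the program is $\eta$-small and (R1) holds.

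### Verification

If $y$ and $y'$ first differ at index $t$, then
$$(1-O(n\rho))\,w_t\le|\phi_i(y)-\phi_i(y')|\le O(nw_t).\tag{9}$$
This is immediate for $i=1$. For the inductive step, consider the two summands defining $\phi_{i+1}$. The summand that involves index $t$ changes by an amount within bounds of the form (9), because the slopes of $h_i$ lie in $[1,2]$. The other is affected only by indices larger than $t$, so it changes by $O(n\rho w_t)$. This proves (9).

We now show that, in each layer, the line indexed by the true keys $x$ wins. We also show that a line first differing from $x$ at index $t$ has loss at least $\rho w_t$.

In layer $0$, such a line falls behind by at least $w_t-O(n\rho w_t)$. Hence $v_1=\phi_1(x)$.

Suppose $v_i=\phi_i(x)$. The midpoint next to $\phi_i(y)$ in the direction of $v_i$ is at distance at least $|v_i-\phi_i(y)|/2$ from $v_i$. By (9),
$$h_i(v_i)-\ell_{i,y}(v_i)\ge\eta n^{-P}w_t/4.$$
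The table terms of the lines indexed by $x$ and $y$ differ by $O(n\rho w_t)=O(n^{-P-1}w_t)$. For large $C_2$, the loss of line $y$ is therefore at least $\rho w_t$, and $v_{i+1}=\phi_{i+1}(x)$.

A line with an incorrect $t$-label first differs from $x$ at an index at most $t$. Since the $w_t$ decrease, (R2) follows.

Finally, $T=Z^{2-2^{-q}}$, so we may take $B=c_1T\delta_P=c_1\rho^{P+1}Z$. At a bonus step, $Zw_t^2/\delta_{t-1}=\rho^t\le1$. Hence (8) holds, and Lemma 3 gives expected regret at least $c_1\rho^{P+1}T^{\theta_q}/2$. ∎

## E. Proof of Theorem 4

Let $j$ attain the maximum in (1). Steps $1,\dots,j$ are pointer steps of size $n=\lceil C_1M\rceil$. Steps $j+1,\dots,P$ are bonus steps of size $\lfloor L/K\rfloor\ge n$. Put
$$\delta_t=\eta\Big(\frac{\eta}{256n^2}\Big)^t\quad(0\le t\le j),\qquad u_t=\frac{\delta_{t-1}}{4n}\quad(1\le t\le j).$$

### Reading a pointer

For integers $|y|\le n$, let $\sigma_y=e^{\eta y/(2n)}$. Then
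$$|\sigma_y-1|\le\eta,\qquad\sigma_y\sigma_{-y}=1,\qquad\sigma_{y+1}-\sigma_y\ge\eta/(4n).$$

Fix a level $t\in[j]$ and write $u=u_t$. Let $h$ be the continuous function with $h(0)=0$ and slope $\sigma_y$ on $[(y-\frac12)u,(y+\frac12)u]$. Its pieces extend to the lines
$$\ell_y(v)=h(yu)+\sigma_y(v-yu).$$
By convexity, if $|v-xu|\le u/4$ and $y\ne x$, then
$$\ell_x(v)-\ell_y(v)\ge\frac{\eta}{4n}\cdot\frac u4=4\delta_t.\tag{10}$$

For $\psi:[n]\to\mathbb R$, define two *reading layers* of level $t$:
$$\mathsf R_t^+=\{\ell_y:y\in[n]\},\qquad \mathsf R_t^-[\psi]=\{\ell_{-y}+\psi(y):y\in[n]\}.$$
In both layers, the line indexed by $y$ has $t$-label $y$.

### Erasing a pointer

We define a sequence of layers $\Gamma_t[\psi]$ that adds $\psi(x_t)$ to its input and leaves no other trace of the keys. The sequence $\Gamma_0[\psi]$ is one layer, containing the single line $v+\psi(1)$ with $0$-label $1$. For $t\ge1$, let $\Gamma_t[\psi]$ be the concatenation
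$$\Gamma_{t-1}[\chi_1\circ f_{t-1}],\quad\mathsf R_t^+,\quad\Gamma_{t-1}[\chi_2\circ f_{t-1}],\quad\mathsf R_t^-[\psi],\quad\Gamma_{t-1}[\chi_3\circ f_{t-1}],$$
where
$$\chi_1(y)=yu,\qquad\chi_2(y)=-h(yu)-yu,\qquad\chi_3(y)=-h(-yu).$$
It has $2\cdot3^t-1$ layers.

**Lemma 4.** *If $|v|\le\delta_t$ and $\|\psi\|_\infty\le\delta_t$, then $\Gamma_t[\psi]$ is $\eta$-small and maps $v$ to $v+\psi(x_t)$. In each of its reading layers of level $t'$, every line that is not $t'$-correct has loss at least $\delta_{t'}$.*

*Proof.* The case $t=0$ is immediate. For $t\ge1$, write $x=x_t=f_{t-1}(x_{t-1})$. We claim that the five blocks act as follows:
$$v\ \to\ v+xu\ \to\ h(xu)+\sigma_xv\ \to\ \sigma_xv-xu\ \to\ h(-xu)+v+\psi(x)\ \to\ v+\psi(x).$$

We have $|h(\pm yu)|\le2nu$ and $2\delta_t\le u/4$. Thus every $\chi_i$, and every displayed input to a copy of $\Gamma_{t-1}$, is bounded in absolute value by $3nu\le\delta_{t-1}$. The induction hypothesis gives the first, third and fifth arrows.

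The two reading layers receive inputs within $u/4$ of $xu$ and $-xu$, respectively. By (10), the line labelled $x$ wins in each by at least $4\delta_t-2\|\psi\|_\infty\ge\delta_t$. This gives the second arrow. It also gives the fourth, because $\sigma_{-x}\sigma_x=1$.

The intercepts in these two layers are at most $2\eta nu+\delta_t\le\eta$ in absolute value. ∎

### Completing the relay

If $j\ge1$, begin with the first two blocks of $\Gamma_j[0]$, which contain $2\cdot3^{j-1}$ layers. If $j=0$, begin with $\Gamma_0[0]$. Let $G_0$ consist of the copies of $\Gamma_0$. For $1\le t\le j$, let $G_t$ consist of the reading layers of level $t$.

Choose a constant $c_2\in(0,1]$ with $\delta_j\ge c_2M^{-2j}$. By the choice of $j$, this says $\delta_j\ge c_2\beta_j$, with $\beta_t$ as in (6). For each $t>j$, set $w_t=\delta_t=c_2\beta_t$ and append a layer $G_t$ with lines
$$v+w_t\mathbf 1\{y=x_t\},\qquad y\in[n_t],$$
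where line $y$ has $t$-label $y$.

At most $2\cdot3^{P-1}\le K$ layers have been used. Fill the rest with layers containing only the identity line, each forming its own group. Every layer has at most $L/K$ lines.

Every function passed to a copy of $\Gamma_t$ with $t<j$ has the form $\chi\circ f_t$ for a fixed $\chi$. Hence (R1) holds. The $\delta_t$ are nonincreasing, so Lemma 4 and the definition of the bonus layers give (R2).

Take $B=c_3\Psi$. Since $\delta_t\ge c_2\beta_t$ for $t\ge j$, the identities (6) give
$$T\delta_P\ge c_2\Psi,\qquad Bw_t^2=c_3c_2^2L\beta_{t-1}\le c_3L\delta_{t-1}\le2Kc_3\,n_t\delta_{t-1}\quad(t>j).$$
Thus (8) holds for small $c_3$, and Lemma 3 gives expected regret at least $c_3\Psi/2$. ∎

## F. Proof of Theorem 1

For (a), use the relay of Appendix D. For (b), use the relay of Appendix E with $j=P$; maximality of $j$ was needed only to set the bonuses and $B$. Neither relay has a bonus step, so $\mathbb Q=\mathbb P$.

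The transcript in Step 1 of Lemma 3 already determines the exact parameters of all stored arms. That step therefore applies to a learner that is shown these parameters. With probability at least $9/10$, no $t$-correct arm is stored at any time in phase $t$, for any $t$. Every available shortlist then has gap at least $c_0\delta_P$. This is $\Omega(M^{-(P+1)(P+2)})$ in (a) and $\Omega(M^{-2P})$ in (b). ∎
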